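# Discovering Influencers by Crawling Public Beliefs: The Trade-off Between Accounts and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In adaptive social learning, the influence of an agent is its Perron centrality multiplied by the informativeness of its data. Existing estimators rank the members of a group that is observed in full. This work asks how to find the influencers of a network that is too large to observe. A crawler starts from one arbitrary account. Opening an account reveals whom it follows and $T$ rounds of its public beliefs. We assume independent, non-degenerate, sub-Gaussian log-likelihood ratios, nonzero weights of at least $\alpha$, and a graph that mixes within the agents' memory of $1/\delta$ rounds. If the Perron vector satisfies $\|u\|_2^2\le\kappa\omega^2$ with $\kappa\ge1$, and $T$ exceeds a polynomial in $1/(\alpha\delta)$, then all agents of centrality at least $\omega$ can be found and their influence estimated by opening $\kappa+\omega^{-1}T^{-1/4}$ accounts, up to a factor polynomial in $1/(\alpha\delta)$. The bound does not involve the network size. We prove a lower bound that matches it up to such factors when $\alpha\le1/8$, $1/\delta$ is at least a large multiple of $\log(1/\omega)$, and $\kappa$ lies between a constant and $1/\omega$. Under the same conditions, a crawler that sees exact weights but no beliefs needs order $1/\omega$ accounts. Thus, when $\kappa$ and $1/(\alpha\delta)$ are polylogarithmic in $1/\omega$, long belief histories reduce the number of accounts exponentially.

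**Index Terms**—Social learning, social influence, partial observability, local algorithms, query complexity.

## I. Introduction and Related Work

Non-Bayesian social learning describes agents that combine private observations with the opinions of the agents they follow [2]–[4]. For the adaptive version of this model [2], Shumovskaia, Kayaalp, Cemri, and Sayed [1] proposed an influence score: the Perron centrality of an agent times the sum of its Kullback–Leibler (KL) divergences. They estimate it by learning the combination matrix from the public beliefs of all agents.

Their Twitter study shows what remains to be done before influencers can be *discovered*. Each of its three subnetworks has between 20 and 28 accounts, is built around a public figure chosen beforehand, and is treated as a closed system. An analyst would like to start without a candidate, read a few accounts, and end with the influencers of the whole platform.

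The graph alone offers little help. An agent of centrality $\omega$ is met by a random walk about once in $1/\omega$ steps, and in a large network even the leading agent may have a tiny $\omega$. Beliefs carry information of a different kind. An influencer's private signals reach everyone, and they leave a covariance between accounts that have no visible connection. We show that this covariance can be followed back to its source.

Under the three assumptions of Section II, we establish the following results. Factors polynomial in $1/(\alpha\delta)$ are suppressed, and Section V gives the parameter ranges.

1. A crawler that reads $T$ rounds per account finds every agent of centrality at least $\omega$, and estimates its influence, after opening
$$
\kappa+\frac{1}{\omega\,T^{1/4}}
\tag{1}
$$
accounts (Theorem 1). The parameter $\kappa$ is bounded when $\omega$ is comparable to $\|u\|_2$.
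2. Neither term can be improved in the worst case. This remains true for crawlers that may open any account and also see follower lists and exact weights (Theorem 2).
3. With the same extended access but no beliefs, order $1/\omega$ accounts are needed, even for bounded $\kappa$ (Theorem 2).

Several lines of work are related. Causal influence in social learning is studied in [5], and centrality is estimated from graph signals in [6]. Both use data from all nodes. Work on partial observability [7], [8] recovers the links inside a probed set that is given in advance. Here the probed set is chosen adaptively, and the target is a property of the entire network.

The closest algorithmic literature searches for central nodes through queries to the graph [9]–[11]. In particular, Borgs et al. [10] show that finding all nodes with PageRank at least $\omega$ takes about $1/\omega$ queries. Our bound for crawlers without beliefs is of this known type and serves as a benchmark. Costly network queries are also studied for seeding [12], and [13] locates central people by asking others to nominate them. To our knowledge, no earlier result quantifies how passive opinion histories reduce the number of nodes that must be examined.

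The proofs use several known ideas. The expansion of a covariance over pairs of paths goes back to Wright [14], and we sample from it by an approximate Doob transform [15]. Stopping a walk when its chance of reaching a target crosses a threshold is the idea behind FAST-PPR [16]. That method finds the threshold set by exploring the graph around the target, whereas we recognize it from beliefs. The lower bound is related in spirit to adaptive sensing of correlations [17].

Section II describes the model. Section III develops the search, and Section IV the influence estimates. Section V states the results, which are proved in the appendices.

## II. Social Learning Model

Consider a finite set $\mathcal N$ of agents with a primitive left-stochastic combination matrix $A=[a_{\ell k}]$. Agent $k$ *follows* the agents in $\mathcal N_k=\{\ell:a_{\ell k}>0\}$. We use "agent" and "account" interchangeably. The matrix $P\triangleq A^{\mathsf T}$ describes a random walk that moves from an account to one that it follows. Its stationary distribution is the Perron vector $u$.

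Agent $k$ observes $\zeta_{k,t}$, drawn from $L_k(\cdot|\theta^\star)$, where $\theta^\star$ belongs to a finite set $\Theta$. With step-size $\delta\in(0,1/2]$, the adaptive rule of [2] forms public and private beliefs
$$
\psi_{k,t}(\theta)\propto L_k^{\delta}(\zeta_{k,t}|\theta)\,\mu_{k,t-1}^{1-\delta}(\theta),
\qquad
\mu_{k,t}(\theta)\propto\prod_{\ell\in\mathcal N_k}\psi_{\ell,t}^{a_{\ell k}}(\theta).
\tag{2}
$$
The influence defined in [1] is
$$
I_k\triangleq u_kd_k,\qquad d_k\triangleq\sum_{\theta\in\Theta}D_{\rm KL}\big(L_k(\theta^\star)\,\|\,L_k(\theta)\big).
\tag{3}
$$

Write $\rho\triangleq1-\delta$, $H\triangleq\lfloor1/\delta\rfloor$, and
$$
x_{k,t}\triangleq\frac1\delta\sum_{\theta}\log\frac{\psi_{k,t}(\theta^\star)}{\psi_{k,t}(\theta)},
\qquad
\xi_{k,t}\triangleq\sum_\theta\log\frac{L_k(\zeta_{k,t}|\theta^\star)}{L_k(\zeta_{k,t}|\theta)}-d_k .
$$
Then $\xi_{k,t}$ is centered, and (2) gives
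$$
x_t=\rho Px_{t-1}+d+\xi_t .
\tag{4}
$$
As in [1], the process is observed in steady state, where
$$
x_t-\mathbb Ex_t=\sum_{s\ge0}\rho^sP^s\xi_{t-s}.
\tag{5}
$$
We will often use $\rho^H\ge1/4$. Fix a centrality level $\omega\in(0,1)$, and call $k$ an *influencer* if $u_k\ge\omega$.

**Assumption 1 (Signals).** The observations are independent across agents and i.i.d. over time. For some $b\ge1$, every agent satisfies
$$
d_k\le b,\qquad \sigma_k^2\triangleq\mathbb E\xi_{k,t}^2\ge b^{-2},\qquad \mathbb Ee^{z\xi_{k,t}}\le e^{b^2z^2/2}\quad(z\in\mathbb R).
$$

For two hypotheses, this follows from the bounded-likelihood, positive-definiteness and spatial-independence conditions in [1]. It also covers Gaussian shift models. Since $d_k\le b$, every agent with $I_k\ge b\omega$ is an influencer.

**Assumption 2 (Weights).** Every nonzero entry of $A$ is at least $\alpha$.

This is a common condition [4]. It implies that an agent follows at most $1/\alpha$ accounts. The number of its followers is unrestricted.

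**Assumption 3 (Mixing within the memory).** For all $j$, we have $\|P^H(j,\cdot)-u\|_1\le\omega^2$.

The same bound then holds for all later powers. The assumption quantifies the small step-size regime in which (3) is derived. If the walk has mixing time $\tau$, it holds once $1/\delta$ exceeds a constant multiple of $\tau\log(2/\omega)$.

Finally, $\kappa\ge1$ denotes any number such that
$$
\|u\|_2^2\le\kappa\,\omega^2 .
\tag{6}
$$
There are at most $\kappa$ influencers. As an example, suppose the sorted centralities decay as $u_{(i)}\asymp u_{(1)}i^{-a}$ with $a>1/2$. For $\omega\asymp u_{(1)}$ one can then take $\kappa=O(1)$, however small $u_{(1)}$ is.

## III. Crawling From Public Beliefs

### A. Problem Statement

A crawler is given one account $o$. It may *open* $o$ or any account whose name it has seen. Opening $k$ reveals the list $\mathcal N_k$, without weights, and the public beliefs of $k$ in rounds $1,\dots,T$. The rounds are the same for all accounts. The crawler may be randomized and adaptive.

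The crawler knows $\delta,\alpha,b,\omega$ and $\theta^\star$. It does not know the size of the network. Its task is to open every influencer and to estimate the corresponding influences. Its cost is the number of accounts it opens.

To *visit* an account means to open it together with all accounts that it follows.

### B. Algorithm Development

Let $R_n(j,i)\triangleq\operatorname{Cov}(x_{j,t+n},x_{i,t})$ and $\Sigma\triangleq R_0$. For opened accounts, let $\widehat m_j$ be the sample mean of $x_{j,t}$. With $T'=T-H-1$, put
$$
\widehat R_n(j,i)\triangleq\frac1{T'}\sum_{t=1}^{T'}(x_{j,t+n}-\widehat m_j)(x_{i,t}-\widehat m_i),\qquad 0\le n\le H+1,
$$
and $\widehat\Sigma\triangleq\widehat R_0$.

On visiting $k$, we estimate its weights by solving the local Yule–Walker equations
$$
\rho\sum_{\ell\in\mathcal N_k}p_\ell\,\widehat\Sigma(\ell,i)=\widehat R_1(k,i),\qquad i\in\mathcal N_k .
\tag{7}
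$$
The row $\widehat P(k,\cdot)$ is the solution normalized to sum to one. If (7) does not have a unique positive solution, we use uniform weights. The crawler can now simulate a walk with transition matrix $\widehat P$.

To steer the search, we use two consequences of (5):
$$
\Sigma(j,j')=\sum_{n\ge0}\rho^{2n}\sum_{k}\sigma_k^2\,P^n(j,k)P^n(j',k),
\tag{8}
$$
$$
\Sigma(j,j')=\rho^2\sum_{i,i'}P(j,i)P(j',i')\,\Sigma(i,i')+\sigma_j^2\,\mathbb 1\{j=j'\}.
\tag{9}
$$
All terms are nonnegative. By (8), a covariance is the total weight of the pairs of paths that meet at a common source. By (9), such a pair of paths can be sampled one step at a time, using only the covariances between the accounts that $j$ and $j'$ follow.

Accordingly, for a floor $\vartheta>0$, a *trace* is an $H$-step Markov chain on pairs of accounts. It moves from $(j,j')$ to $(i,i')$ with probability proportional to
$$
\widehat P(j,i)\,\widehat P(j',i')\,\big(\max\{\widehat\Sigma(i,i'),0\}+\vartheta\big).
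\tag{10}
$$

A trace is useful only if it starts from a covariance that exceeds the sampling error, which is about $T^{-1/2}$. Two accounts that each reach $k$ with probability $\beta$, in the same number $n\le H$ of steps, have covariance of order at least $\beta^2$. We therefore need $\beta\approx T^{-1/4}$. An unsteered walk meets such an account with probability about $\omega/\beta$. This explains the second term in (1).

## IV. Global Influence Identification

For a visited account $k$, recursion (4) suggests the estimate
$$
\widehat d_k\triangleq\widehat m_k-\rho\sum_\ell\widehat P(k,\ell)\,\widehat m_\ell .
\tag{11}
$$

The centrality of $k$ depends on the hidden part of the network. We reach it through the identity
$$
c_n(j,k)\triangleq R_n(j,k)-\rho\sum_\ell P(k,\ell)R_{n+1}(j,\ell)
=\operatorname{Cov}(x_{j,t+n},\xi_{k,t})=\rho^n\sigma_k^2P^n(j,k).
\tag{12}
$$
Let $\widehat c_n$ be the plug-in version of $c_n$. Then
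$$
\widehat h_n(j,k)\triangleq\rho^{-n}\,\widehat c_n(j,k)\big/\widehat c_0(k,k),\qquad 0\le n\le H,
\tag{13}
$$
estimates $P^n(j,k)$ without opening the accounts that lie between $j$ and $k$. We set it to zero if the denominator vanishes.

The error in (13) may be much larger than $u_k$, so we use the estimate only where it is large. Given a walk $J_0,J_1,\dots$, let $s$ be the first time in $\{0,\dots,H\}$ at which $\widehat h_{H-s}(J_s,k)\ge\beta$. Define
$$
Y_k\triangleq\widehat h_{H-s}(J_s,k),
\tag{14}
$$
and set $Y_k=0$ if there is no such time.

Choose an accuracy $\varepsilon$ and a sufficiently large constant $C_0=C_0(b)$. Set
$$
\Gamma\triangleq\frac1{\alpha\delta\varepsilon},\qquad
\beta\triangleq\max\Big\{\omega,\frac{C_0\Gamma^3}{T^{1/4}}\Big\},\qquad
\vartheta\triangleq\frac{\beta^2}{b^2},\qquad
M\triangleq\Big\lceil\frac{C_0\Gamma^3\beta}{\omega}\Big\rceil .
\tag{15}
$$

**Algorithm 1: Belief-guided crawl**

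1. *Explore.* Run $M$ independent walks of $2H$ steps from $o$ under $\widehat P$. Visit every account on them.
2. *Trace.* For every two distinct walks $J,J'$ and every $s\in\{H,\dots,2H\}$, flag the pair $(J_s,J'_s)$ if $\widehat\Sigma(J_s,J'_s)\ge\vartheta/20$. From each flagged pair, run $\lceil C_0\Gamma\,\widehat\Sigma(J_s,J_s')/\vartheta\rceil$ independent traces. Visit every account on them.
3. *Score.* For each visited $k$, let $\widehat u_k$ be the average of $Y_k$ over the $M$ walks. Report $\widehat u_k$, $\widehat d_k$ and $\widehat I_k=\widehat u_k\widehat d_k$.

The algorithm does not use $\kappa$, and its last step opens no new accounts.

## V. Theoretical Results

In Lemmas 1–2 and Theorem 1, Assumptions 1–3 hold, $\omega\le\varepsilon\le1/100$, and constants depend only on $b$. We also require
$$
T\ge(2C_0)^4\,\Gamma^{12}.
\tag{16}
$$
Let $\mathcal B_s$ be the set of accounts reachable from $o$ in at most $s$ steps.

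**Lemma 1 (Local estimates).** *There are a constant $C_1$, independent of $C_0$, and an event $\mathcal E$ of probability at least $0.99$ on which*
$$
|\widehat\Sigma(j,i)-\Sigma(j,i)|,\quad\|\widehat P(k,\cdot)-P(k,\cdot)\|_1,\quad|\widehat d_k-d_k|,\quad|\widehat h_n(j,k)-P^n(j,k)|
$$
*are all at most $\eta\triangleq C_1\Gamma^5/\sqrt T$, for all $i,j\in\mathcal B_{3H+1}$, $k\in\mathcal B_{3H}$ and $n\le H$.*

*Proof.* See Appendix A. ∎

Taking $j=k=o$ gives $|\widehat h_H(k,k)-u_k|\le\eta+\omega^2$. The global influence of a *named* account can therefore be estimated from a single visit, whatever the size of the hidden network. The next lemma is the tool for finding an account that has not been named.

**Lemma 2 (Tracing).** *Condition on any data in $\mathcal E$. For $j,j'\in\mathcal B_{2H}$ and $n\le H$, a trace started at $(j,j')$ is at $(k,k)$ after $n$ steps with probability at least*
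$$
\frac{\sigma_k^2\,P^n(j,k)\,P^n(j',k)}{20\,\big(\Sigma(j,j')+\vartheta\big)}.
\tag{17}
$$

*Proof.* See Appendix B. ∎

Two unsteered walks would succeed with probability $P^n(j,k)P^n(j',k)$. The gain comes from the small denominator in (17).

**Theorem 1 (Discovery of influencers).** *Let Assumptions 1–3, (6) and (16) hold, with $\omega\le\varepsilon\le1/100$. From any starting account, Algorithm 1 satisfies all of the following with probability at least $0.9$.*

*(a) It visits every agent with $u_k\ge\omega$.*

*(b) For every visited agent,*
$$
|\widehat u_k-u_k|\le6\varepsilon\max\{u_k,\omega\},\qquad|\widehat I_k-I_k|\le8b\varepsilon\max\{u_k,\omega\}.
$$

*(c) The number of accounts it opens is at most*
$$
C\,\Gamma^{10}\Big(\kappa+\frac1{\omega T^{1/4}}\Big).
$$

*Proof.* See Appendix C. ∎

For the converse, we hide an influencer behind a secret word. Given an integer $m$, let $r=26m$ and $L=4r$. The accounts are the binary strings of length $L$. Let $P_0$ be the de Bruijn walk, which deletes the first bit and appends a fair bit.

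A *secret* is a pair $(w,k)\in\{0,1\}^m\times\{0,1\}^L$. Let $F$ be the set of accounts that begin with $w$. These accounts give half of their weight to $k$:
$$
P_{w,k}(j,\cdot)=\begin{cases}\tfrac12P_0(j,\cdot)+\tfrac12\mathbb 1_k,& j\in F,\\ P_0(j,\cdot),& j\notin F.\end{cases}
\tag{18}
$$
Call the secret *regular* if $\sum_{s<L}P_0^s(k,F)\le100L2^{-m}$.

**Lemma 3 (Hidden influencer).** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, at least $99\%$ of the secrets are regular. For each regular secret, $P_{w,k}$ is primitive, its nonzero entries are at least $1/4$, and*
$$
u_k\ge2^{-m-3},\qquad\|u\|_2\le33\cdot2^{-m},\qquad
\max_j\|P_{w,k}^s(j,\cdot)-u\|_1\le2\cdot2^{-\frac m2\lfloor s/(3L)\rfloor}\quad(s\ge0).
$$

*Proof.* See Appendix D. ∎

An *extended crawler* knows the names of all accounts and may open any of them. On opening an account, it also sees the account's followers and the exact weights that the account assigns. A crawler has *budget* $q$ if it never opens more than $q$ accounts.

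**Theorem 2 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $b\ge1$, $\alpha\le1/8$, $\omega\le c$, $\delta\le c/\log(1/\omega)$ and $C\le\kappa\le1/\omega$. Suppose an extended crawler with budget $q$ opens all influencers with probability at least $1/2$, on every network satisfying Assumptions 1–3 and (6). Then, for every $T\ge1$,*
$$
q\ge c\,\max\Big\{\kappa,\ \frac{\delta}{\omega T^{1/4}}\Big\}.
\tag{19}
$$
*If the crawler does not see beliefs, then $q\ge c/\omega$. Both claims hold already for two hypotheses and identical Gaussian likelihood models at all agents.*

*Proof.* See Appendix E. ∎

The two theorems determine the exponent of the optimal budget.

**Corollary 1 (Accounts versus rounds).** *Fix $b\ge1$ and $\alpha\le1/8$, and let $\omega\to0$ within the range of Theorem 2. Suppose that $1/\delta=\omega^{-o(1)}$, $T=\omega^{-a+o(1)}$ with $a>0$, and $\kappa=\omega^{-g+o(1)}$. The smallest budget that opens all influencers with probability at least $1/2$, on every network satisfying Assumptions 1–3 and (6), is*
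$$
\omega^{-\max\{g,\;1-a/4\}+o(1)} .
$$
*This holds for both ordinary and extended crawlers.*

*Proof.* Apply Theorem 1 with $\varepsilon=1/100$, stopping the algorithm when it reaches the bound in (c). Theorem 2 gives the converse. ∎

In particular, let $\kappa$ and $1/\delta$ be polylogarithmic in $1/\omega$, within the range of Theorem 2. With $T\ge\omega^{-4}$, polylogarithmically many accounts suffice. Without beliefs, order $1/\omega$ are required.

## VI. Conclusions

Under Assumptions 1–3, the influencers of an arbitrarily large network can be found from a single starting account. Longer histories replace accounts at the rate $T^{-1/4}$ until the term $\kappa$ takes over, and this exponent is optimal.

The results have three limitations. First, the bounds match only up to powers of $\Gamma$, which we have not optimized. They do not settle the trade-off when $\delta$ or $\alpha$ is as small as a power of $\omega$. Second, the saving is in accounts, and the total number of posts read is not reduced. This is the relevant cost when each account requires separate access or consent. Third, the study is theoretical and assumes a fixed graph and a fixed true state.

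## Appendix A: Proof of Lemma 1

By Assumption 2 and $\varepsilon\le1/100$,
$$
|\mathcal B_{3H+1}|\le(1+1/\alpha)^{3H+1}\le e^{4/(\alpha\delta)}\le e^{\Gamma}.
\tag{20}
$$

*Moments.* Fix $j$ and a window of at least $T/2$ consecutive rounds. Since $\|P^s(j,\cdot)\|_2\le1$, expansion (5) writes the centered history of $j$ as a linear image of $\xi$ under an operator of norm at most $\sum_s\rho^s=1/\delta$. Its average over the window is therefore sub-Gaussian with parameter $C/(\delta\sqrt T)$.

An average of products of two centered histories is a quadratic form $\xi^{\mathsf T}U\xi$, with $\|U\|\le C/(\delta^2T)$ and $\|U\|_{\rm F}\le C/(\delta^2\sqrt T)$. For independent centered sub-Gaussian coordinates, the Hanson–Wright inequality [18] states that
$$
\mathbb P\Big(|\xi^{\mathsf T}U\xi-\mathbb E\xi^{\mathsf T}U\xi|>C\big(\sqrt y\,\|U\|_{\rm F}+y\|U\|\big)\Big)\le2e^{-y}.
$$
It applies to the series (5) by truncation.

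Take $y=C\Gamma$, and use (20) for a union bound over accounts and lags. Replacing true means by sample means adds three products of centered averages, each at most $C\Gamma^3/T$. Thus, with probability at least $0.99$, all $\widehat m_j$ and $\widehat R_n(j,i)$ with $i,j\in\mathcal B_{3H+1}$ have error at most
$$
\eta_0\triangleq C\Gamma^3/\sqrt T .
$$
Let $\mathcal E$ be this event. By (16), $\Gamma^2\eta_0$ is as small as we wish when $C_0$ is large.

*Weights.* By (9), $\Sigma\succeq b^{-2}I$. Since $|\mathcal N_k|\le\Gamma$, the block of $\widehat\Sigma$ on $\mathcal N_k$ has smallest eigenvalue at least $b^{-2}/2$. The true weights satisfy each equation in (7) up to $2\eta_0$. Hence (7) has a unique solution, within $C\sqrt\Gamma\,\eta_0$ of the true weights in $\ell_2$ and within $C\Gamma\eta_0<\alpha/2$ in $\ell_1$. The solution is positive, and normalization at most doubles its $\ell_1$ error.

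*Remaining quantities.* We have $|\mathbb Ex_{j,t}|\le b/\delta$ and $|R_n(j,i)|\le b^2/\delta$. The errors of $\widehat d_k$ and $\widehat c_n(j,k)$ are therefore at most $C\Gamma^2\eta_0$. Finally, $c_0(k,k)=\sigma_k^2\ge b^{-2}$, $\rho^{-n}\le4$ and $P^n(j,k)\le1$. So the error of (13) is also at most $C\Gamma^2\eta_0$. ∎

## Appendix B: Proof of Lemma 2

If $C_0^2\ge100b^2C_1$, then (15) and (16) give
$$
\beta\le\tfrac12,\qquad\eta\le\frac{\vartheta}{100\,\Gamma}.
\tag{21}
$$
On $\mathcal E$, every nonzero weight of an account in $\mathcal B_{3H}$ is therefore estimated with relative error at most
$$
\eta/\alpha\le\varepsilon\delta/100 .
\tag{22}
$$

Put $V\triangleq\Sigma+\vartheta$, entrywise. The last factor in (10) equals $V(i,i')$ up to relative error $\eta/\vartheta\le\delta/100$. By (9),
$$
\sum_{i,i'}P(j,i)P(j',i')V(i,i')\le\rho^{-2}V(j,j').
$$
The normalizing constant of (10) is thus at most $(1+\delta/100)^3\rho^{-2}V(j,j')$. Each transition probability is consequently at least
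$$
\Big(1-\frac\delta{10}\Big)\rho^2\,P(j,i)P(j',i')\,\frac{V(i,i')}{V(j,j')}.
$$
Multiply these bounds along a pair of paths. The ratios of $V$ telescope, and $(1-\delta/10)^n\rho^{2n}\ge0.9/16>1/20$. Summing over all pairs of paths that end at $(k,k)$, and using $V(k,k)\ge\sigma_k^2$, gives (17). ∎

## Appendix C: Proof of Theorem 1

Condition on data in $\mathcal E$. The algorithm visits only accounts in $\mathcal B_{3H}$, so Lemma 1 covers all of its adaptive choices. The only remaining randomness is that of the walks and traces. By (22), every path of at most $2H$ steps from $o$ satisfies
$$
(1-\varepsilon)\,\mathbb P_{P}(\text{path})\le\mathbb P_{\widehat P}(\text{path})\le(1+\varepsilon)\,\mathbb P_{P}(\text{path}).
\tag{23}
$$
By (21), every flagged pair satisfies
$$
\widehat\Sigma\le2\Sigma,\qquad\Sigma+\vartheta\le22\,\widehat\Sigma .
\tag{24}
$$

*Part (a).* Fix an influencer $k$. By Assumption 3, $k\in\mathcal B_H$, so there are at most $e^\Gamma$ influencers.

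For a walk under $P$, the process
$$
Z_s\triangleq P^{2H-s}(J_s,k),\qquad H\le s\le2H,
$$
is a martingale. It satisfies $Z_H\ge u_k-\omega^2\ge\omega/2$ and $Z_{2H}\in\{0,1\}$. Assumption 2 gives $Z_{s+1}\le Z_s/\alpha$.

Condition on $J_H$. If $Z_H<\beta$, the martingale is at most $\beta/\alpha$ when it first reaches $[\beta,1]$, and it ends at zero if it never does. By optional stopping, it reaches that interval with probability at least $\alpha\omega/(2\beta)$. The same bound is trivial if $Z_H\ge\beta$.

Hence there is a deterministic $s\in\{H,\dots,2H\}$ such that, by (23),
$$
\mathbb P_{\widehat P}(Z_s\ge\beta)\ge\frac{(1-\varepsilon)\alpha\omega}{2\beta(H+1)}\ge\frac{\omega}{\Gamma\beta}.
$$
Split the $M$ walks into two halves. Except with probability $2e^{-C_0\Gamma^2/3}$, each half contains a walk with $Z_s\ge\beta$. Let $j,j'$ be the positions of two such walks at time $s$, and put $n=2H-s\le H$.

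By (8), $\Sigma(j,j')\ge\rho^{2n}\sigma_k^2\beta^2\ge\vartheta/16$. By (21), the pair is flagged. By Lemma 2 and (24), each of its traces visits $k$ with probability at least $\vartheta/(440\,\widehat\Sigma(j,j'))$. All of them fail with probability at most $e^{-C_0\Gamma/440}$. For large $C_0$, a union bound over influencers proves (a) with failure probability at most $0.01$.

*Part (b).* Fix any $k\in\mathcal B_{3H}$, visited or not. Given the data, the time in (14) is a stopping time for the walk. Let $Z$ be the value of $P^{H-s}(J_s,k)$ at that time, or at time $H$ if the walk is never stopped. Optional stopping gives $\mathbb E_PZ=P^H(o,k)$.

If the walk is never stopped, then $P^0(J_H,k)<\beta+\eta<1$, so $Z=0=Y_k$. Otherwise $Z\ge\beta/2$, and $|Y_k-Z|\le\eta\le\varepsilon Z$. With (23), the mean $y\triangleq\mathbb E_{\widehat P}Y_k$ therefore satisfies
$$
(1-\varepsilon)^2P^H(o,k)\le y\le(1+\varepsilon)^2P^H(o,k).
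\tag{25}
$$

If stopping occurs at time zero, then $Y_k$ is the same for all walks. Otherwise the martingale is below $\beta+\eta$ one step before stopping, so
$$
0\le Y_k\le(\beta+\eta)/\alpha+\eta\le3\beta/\alpha .
$$
In that case $\operatorname{Var}Y_k\le3\beta y/\alpha$, and Bernstein's inequality gives
$$
\mathbb P\big(|\widehat u_k-y|>\varepsilon(y+\omega)\big)\le2\exp\Big(-\frac{M\varepsilon^2\alpha\omega}{12\beta}\Big)\le2e^{-C_0\Gamma/12}.
$$
By (20), with probability at least $0.99$ this deviation occurs for no $k\in\mathcal B_{3H}$.

Combining this with (25) and $|P^H(o,k)-u_k|\le\omega^2\le\varepsilon\omega$ proves the bound for $\widehat u_k$. The bound for $\widehat I_k$ follows from $d_k\le b$ and $|\widehat d_k-d_k|\le\eta\le\varepsilon$.

*Part (c).* For independent walks and $H\le s\le 2H$, relations (8) and (23) and Assumption 3 give
$$
\mathbb E\,\Sigma(J_s,J'_s)\le2b^2\sum_{n\ge0}\rho^{2n}\|P^{s+n}(o,\cdot)\|_2^2
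\le\frac{2b^2}{\delta}\big(\|u\|_2+\omega^2\big)^2\le\frac{8b^2\kappa\omega^2}{\delta}.
$$
By (24), a flagged pair launches at most $4C_0\Gamma\Sigma/\vartheta$ traces. The expected number of traces is therefore at most
$$
M^2(H+1)\,\frac{4C_0\Gamma}{\vartheta}\cdot\frac{8b^2\kappa\omega^2}{\delta}\le C\Gamma^9\kappa .
$$
By Markov's inequality, the actual number is at most $100$ times this bound with probability at least $0.99$.

Each walk or trace opens at most $6/(\alpha\delta)\le\Gamma$ accounts. Since $M\le C\Gamma^6(1+\omega^{-1}T^{-1/4})$, part (c) follows. The four failure probabilities, including that of $\mathcal E$, sum to at most $0.04$. ∎

## Appendix D: Proof of Lemma 3

For a uniform word $w$, each $P_0^s(k,F)$ has mean $2^{-m}$. Markov's inequality shows that at least $99\%$ of the secrets are regular. The graph of (18) contains the de Bruijn graph, so it is primitive. The bound on the weights is immediate.

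Generate the walk from independent fair bits and fair coins, one of each per step. If the walk is in $F$ and the coin shows heads, it *resets* to $k$. Otherwise it deletes its first bit and appends the new one. Let $Q\le P_0$ be the substochastic matrix of the moves that are not resets.

*Centralities.* With $\lambda=u(F)/2$, stationarity reads $u^{\mathsf T}=u^{\mathsf T}Q+\lambda\mathbb 1_k^{\mathsf T}$. Iterating shows that $1/\lambda$ is the mean time to the first reset from $k$. It also gives
$$
u^{\mathsf T}=\lambda\sum_{i<L}Q^i(k,\cdot)+u^{\mathsf T}Q^L .
\tag{26}
$$

The mean waiting time for a given word of length $m$ in a stream of fair bits is less than $2^{m+1}$ [19]. Unless a reset comes earlier, each occurrence of $w$ brings the walk to $F$ exactly $L-m$ steps later, and an independent coin is then used. Considering successive disjoint occurrences, we obtain $1/\lambda\le2^{m+2}+L$. Hence $u_k\ge\lambda\ge2^{-m-3}$.

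For $s\ge L$ we have $P_0^s(k,F)=2^{-m}$. For a regular secret, the probability of a reset within $2^{m-2}$ steps from $k$ is thus at most $100L2^{-m}+1/4\le1/2$. Hence $\lambda\le2^{3-m}$.

Now $\|Q^i(k,\cdot)\|_2\le2^{-i/2}$ for $i\le L$, and the entries of $u^{\mathsf T}Q^L$ are at most $2^{-L}$. By (26), $\|u\|_2\le4\lambda+2^{-L/2}\le33\cdot2^{-m}$.

*Mixing.* Start from any account. Except with probability $3L2^{-m}$, the first $3L$ new bits do not contain $w$. In that case, every reset at a step in $(L,3L]$ is preceded by another reset within $L$ steps. A reset in $(2L,3L]$ then forces the first two resets to be at most $L$ steps apart. By regularity and the strong Markov property, this has probability at most $100L2^{-m}$.

If there is no reset in $(2L,3L]$, the state at time $3L$ consists of the last $L$ bits drawn. Every row of $P_{w,k}^{3L}$ is therefore within $103L2^{-m}$ of the uniform law in total variation. Any two rows are within $206L2^{-m}\le2^{-m/2}$ of each other. Submultiplicativity of the maximal distance between rows [15] completes the proof. ∎

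## Appendix E: Proof of Theorem 2

Give every agent the likelihoods $\mathcal G(0,1)$ and $\mathcal G(1,1)$, where $\mathcal G$ denotes a Gaussian law. Then $d_k=1/2$ and the $\xi_{k,t}$ are standard Gaussian. Every $x_{k,t}$ has mean $1/(2\delta)$, whatever the graph.

Set $m=\lfloor\log_2(1/\omega)\rfloor-3$, so that $8\omega\le2^{-m}\le16\omega$. For small $c$ and $C\ge528^2$, Lemma 3 shows that every regular secret gives an admissible network in which $k$ is an influencer. Below, $C'$ denotes absolute constants.

### A. The term $\kappa$

Let $\nu\ge0$ be the largest integer with $528^2\,2^\nu\le\kappa$ and $m-\nu\ge m_0$. Since $\kappa\le1/\omega$, the number $2^\nu$ is at least an absolute constant times $\kappa$.

Take the Kronecker product of a regular network (18), with word length $m-\nu$, and the de Bruijn walk on $\nu$ bits. Its nonzero weights are at least $1/8$. Its Perron vector is the product of the two stationary laws. Hence it has at least $2^\nu$ influencers, and $\|u\|_2^2\le33^2\,2^\nu4^{-m}\le\kappa\omega^2$.

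The second factor mixes exactly in $\nu$ steps. By Lemma 3, Assumption 3 holds when $H\ge C'\log(1/\omega)$. Therefore $q\ge2^\nu$.

### B. Crawlers without beliefs

The lists and weights of (18) agree with those of $P_0$ outside $F\cup\{k\}$. Run the crawler on $P_0$, and draw the secret uniformly and independently. The crawler opens an account in $F\cup\{k\}$ with probability at most $2q2^{-m}$. Until it does, its runs on the two networks coincide. Hence $2q2^{-m}\ge0.99/2$, which gives $q\ge c/\omega$.

### C. Crawlers with beliefs

Suppose, for a contradiction, that $1\le q\le c\delta/(\omega T^{1/4})$. For small $c$,
$$
\max\{q,\ T^{1/4},\ 1/\delta\}\le2^m,\qquad2^{-m}/\delta\le\tfrac14 .
\tag{27}
$$
Write $\mathbb P_0$ for the law under $P_0$, and $\mathbb P_1$ for the law under $P_{w,k}$.

*Step 1: A stopping rule.* Let $\mathcal D(j)$ be the set of accounts reachable from $j$ in at most $r$ steps of $P_0$. Call $j$ *remote* if $\mathcal D(j)$ meets neither $F$ nor $\mathcal D(k)$. Remote accounts show the same lists and weights in both networks, and $k$ is not remote.

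Fix $j$ and draw the secret uniformly. The set $\mathcal D(j)$ meets $F$ only if $w$ is one of $r+1$ fixed substrings of $j$. In $P_0$, each account has two followers and follows two accounts, so at most $2^{2r+2}$ choices of $k$ make $\mathcal D(k)$ meet $\mathcal D(j)$. Thus $j$ fails to be remote with probability at most $28m2^{-m}$. Moreover,
$$
f(j)\triangleq\sum_{s\ge0}\rho^sP_0^s(j,F)
$$
has mean $2^{-m}/\delta$.

Put $G=20q2^{-m}/\delta$. Given the secret, *interrupt* the crawler just before it opens an account that is not remote, or that would raise the sum of $f$ over opened accounts above $G$.

Under $\mathbb P_0$, the uninterrupted run is independent of the secret. Averaging over secrets and using Markov's inequality gives
$$
\mathbb E_{w,k}\,\mathbb P_0(\text{interrupted})\le28qm2^{-m}+0.05\le0.06 .
\tag{28}
$$
The last step uses $\delta\le c/\log(1/\omega)$.

From now on, fix a regular secret and the crawler's random seed. We show that the transcript up to interruption has nearly the same law under $\mathbb P_0$ and $\mathbb P_1$.

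*Step 2: Histories of remote accounts.* Let $X_j\in\mathbb R^T$ be the centered history of a remote account $j$. In (5), the coefficient $P^s(j,i)$ is a sum over paths. Under $P_{w,k}$, divide these paths into three classes:

- paths of length at most $r$, which contain no reset because $j$ is remote;
- longer paths with a reset among their last $r$ steps;
- longer paths with no reset among their last $r$ steps.

Under $P_0$, the first class is the same and the second is empty. Accordingly,
$$
X_j=X_j^{\rm near}+B_j\xi+E_j\ \text{ under }\mathbb P_1,\qquad
X_j=X_j^{\rm near}+E^0_j\ \text{ under }\mathbb P_0 .
\tag{29}
$$

For each length, the third class gives probability at most $2^{-r}$ to any endpoint, because the endpoint fixes the last $r$ bits drawn. Each coordinate of $E_j$ and $E_j^0$ therefore has variance at most $2^{-r}/\delta$. Each coordinate of $X_j^{\rm near}$ and of $X_j^{\rm near}+B_j\xi$ has variance at most $1/\delta$.

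Let $\pi_s(j)$ be the probability that step $s$ of the walk from $j$ is a reset. Splitting paths at their last reset gives
$$
(B_j\xi)_t=\sum_{s\ge1}\rho^s\pi_s(j)\,z_{t-s},\qquad
z_t=\sum_{i<r}\rho^i\sum_{\ell}Q^i(k,\ell)\,\xi_{\ell,t-i}.
$$
This term involves only signals from $\mathcal D(k)$. It is therefore independent of all the near terms of remote accounts.

The map $\xi\mapsto z$ has norm at most $\sum_i2^{-i/2}<4$. If $s_1$ is the time of the first reset, then $\mathbb E_j\rho^{s_1}\le f(j)$. By regularity and (27), $f(k)\le100L2^{-m}+2^{-m}/\delta\le1/2$. Renewal at the resets now gives
$$
\sum_s\rho^s\pi_s(j)=\frac{\mathbb E_j\rho^{s_1}}{1-\mathbb E_k\rho^{s_1}}\le2f(j),
\qquad\text{so that}\qquad\|B_j\|\le8f(j).
\tag{30}
$$

Define an auxiliary law $\mathbb P_*$ for the remote histories. Draw them under $\mathbb P_0$ and add $B_j\chi$, where $\chi$ is an independent standard Gaussian vector shared by all accounts. The $B_j$ have finitely many rows in total, so $\chi$ may be taken finite-dimensional.

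For a set $S$ of at most $q$ remote accounts, let $\Sigma_{0,S}$, $\Sigma_{*,S}$ and $\Sigma_{1,S}$ be the covariances of the stacked vector $X_S$ under the three laws. By (29) and the Cauchy–Schwarz inequality, the last two differ entrywise by at most $6\cdot2^{-r/2}/\delta$. With (27),
$$
\|\Sigma_{*,S}-\Sigma_{1,S}\|\le6qT2^{-r/2}/\delta\le6\cdot2^{-7m}.
\tag{31}
$$

Since $P_0$ is doubly stochastic, the map $(x_t)\mapsto(x_t-\rho P_0x_{t-1})$ has norm at most $2$ on square-summable sequences. It follows that
$$
\Sigma_{*,S}\succeq\Sigma_{0,S}\succeq\tfrac14I,\qquad\Sigma_{1,S}\succeq\tfrac18I .
\tag{32}
$$

*Step 3: Divergence under adaptive opening.* Now let $S$ be the random set of accounts opened before termination or interruption. Each choice is a function of the histories already seen. The likelihood ratio of the transcript under any two of our laws is therefore the ratio of the marginal densities of $X_S$, evaluated at the realized $S$.

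Stack the $B_j$, $j\in S$, into $B_S$, and put
$$
W=B_S^{\mathsf T}\Sigma_{0,S}^{-1}X_S,\qquad K=B_S^{\mathsf T}\Sigma_{0,S}^{-1}B_S,\qquad\gamma=256G^2 .
$$
By (30), (32) and the stopping rule, $\|K\|\le\gamma$ and $\operatorname{Tr}K\le\gamma T$.

For fixed $\chi$, the likelihood ratio with respect to $\mathbb P_0$ is $\exp(\chi^{\mathsf T}W-\chi^{\mathsf T}K\chi/2)$, and its $\mathbb P_0$-mean is one. We differentiate this identity twice at $\chi=0$. This is legitimate because $S$ takes finitely many values and the histories have Gaussian tails. The result is $\mathbb E_0\|W\|^2=\mathbb E_0\operatorname{Tr}K$.

Integrating over $\chi$ gives
$$
\frac{d\mathbb P_*}{d\mathbb P_0}=\det(I+K)^{-1/2}\exp\Big(\tfrac12W^{\mathsf T}(I+K)^{-1}W\Big).
$$
Since $\log\det(I+K)\le\operatorname{Tr}K$ and $(I+K)^{-1}\succeq(1-\gamma)I$,
$$
\mathbb E_0\log\frac{d\mathbb P_0}{d\mathbb P_*}\le\frac\gamma2\,\mathbb E_0\operatorname{Tr}K\le\frac{\gamma^2T}2\le C'\,T\Big(\frac{q\omega}{\delta}\Big)^4\le C'c^4 .
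\tag{33}
$$

Next, (31) and (32) give the pointwise bound
$$
\Big|\log\frac{d\mathbb P_*}{d\mathbb P_1}\Big|\le C'2^{-7m}\big(qT+\|X_S\|^2\big).
$$
Under $\mathbb P_0$, the whole network has $2^LT$ centered Gaussian coordinates, each of variance at most $1/\delta$. The expected maximum of their squares is at most $C'm/\delta$. However $S$ is chosen, $\mathbb E_0\|X_S\|^2\le C'qTm/\delta\le C'm2^{6m}$. Adding the resulting bound to (33) gives
$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_1)\le C'\big(c^4+m2^{-m}\big)\le0.02
$$
for the transcript laws, when $c$ is small.

*Step 4: Conclusion.* By Pinsker's inequality, the two transcript laws are within $0.1$ in total variation. This holds for every random seed. The crawler cannot open $k$ without being interrupted, so for every regular secret
$$
\tfrac12\le\mathbb P_1(\text{interrupted})\le\mathbb P_0(\text{interrupted})+0.1 .
$$
At least $99\%$ of the secrets are regular, so this contradicts (28). Together with part A, this proves (19). ∎

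## References

[1] V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed, "Discovering influencers in opinion formation over social graphs," arXiv:2211.13292, 2022.

[2] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, 2017.

[5] M. Kayaalp and A. H. Sayed, "Causal influences over social learning networks," arXiv:2307.09575, 2023.

[6] T. M. Roddenberry and S. Segarra, "Blind estimation of eigenvector centrality from graph signals: Beyond low-pass filtering," arXiv:2005.00659, 2020.

[7] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, vol. 108, no. 11, 2020.

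[8] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," in *Proc. ICML*, 2015.

[9] M. Brautbar and M. Kearns, "Local algorithms for finding interesting individuals in large networks," in *Proc. Innovations in Computer Science*, 2010.

[10] C. Borgs, M. Brautbar, J. Chayes, and S.-H. Teng, "Multiscale matrix sampling and sublinear-time PageRank computation," *Internet Mathematics*, vol. 10, 2014.

[11] M. Bressan, E. Peserico, and L. Pretto, "Sublinear algorithms for local graph centrality estimation," in *Proc. IEEE FOCS*, 2018.

[12] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian, "Seeding with costly network information," *Operations Research*, vol. 70, no. 4, 2022.

[13] A. Banerjee, A. G. Chandrasekhar, E. Duflo, and M. O. Jackson, "Using gossips to spread information: Theory and evidence from two randomized controlled trials," *Rev. Econ. Stud.*, vol. 86, no. 6, 2019.

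[14] S. Wright, "The method of path coefficients," *Ann. Math. Statist.*, vol. 5, no. 3, 1934.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[16] P. Lofgren, S. Banerjee, A. Goel, and C. Seshadhri, "FAST-PPR: Scaling personalized PageRank estimation for large graphs," in *Proc. ACM KDD*, 2014.

[17] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[18] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[19] S.-Y. R. Li, "A martingale approach to the study of occurrence of sequence patterns in repeated experiments," *Ann. Probab.*, vol. 8, no. 6, 1980.
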